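\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,parskip,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Track}{\textsc{Track}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{label=\textit{(\roman*)}}

\title{The Complexity of Warm Starts on\\ Strongly Monotone Central Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove warm-start bounds for interior-point methods that involve no condition
number and no regularity assumption. Consider a quadratic cone program with
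barrier parameter $\nu$, solved to level $\eps$ on the canonical central path
of Cummins, Santamaria and O'Donoghue. After any change of size $\delta$ in the
data, the last iterate can be repaired in
$O(1+\sqrt\nu\log(1+\delta/\eps))$ Newton steps, even if feasibility is lost.
If the changing parameters enter only the costs and right-hand side and have a
smooth distribution, then $\delta/\eps$ improves to $\delta/\sqrt\eps$ in
expectation, even when the change is chosen adversarially. Both logarithmic
rates are optimal for short-step methods. In contrast, an exact solution of the
old problem can be useless to every algorithm. Inside a splitting method the
gain is polynomial: all subproblems together cost one cold solve plus a
constant number of Newton steps each. Consequently, Lipschitz monotone
variational inequalities over any compact convex set with a $\nu$-self-concordant
barrier can be solved in $O(1/\eps+\sqrt\nu\log(\nu/\eps))$ Newton steps, the
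sum of the first-order and interior-point bounds in place of their product.
\end{abstract}

\section{Introduction}

We study sequences of related quadratic cone programs (QCPs)
\begin{equation}\label{eq:qcp}
 \min_{x,s}\ \tfrac12x^\top Px+c^\top x
 \quad\text{s.t.}\quad Ax+s=b,\quad s\in\cK,
\end{equation}
with data $\cD=(P,A,b,c)$ and $P\succeq0$. The cone $\cK$ is the product of a
zero cone and a proper cone. The latter carries a logarithmically homogeneous
self-concordant barrier $f$ of degree $\nu$, and we set $\vt=\nu+1$. Such
sequences arise in model predictive control (MPC), in parametric programming,
and as the subproblems of splitting methods.

Interior-point methods (IPMs) have a reputation for gaining little from the
previous solve. The available guarantees depend on condition numbers, or hold
only for perturbations below a data-dependent threshold. They deteriorate as
the problem approaches degeneracy or infeasibility.

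Cummins, Santamaria and O'Donoghue \cite{cso} recently introduced a central
path for the homogeneous embedding of \eqref{eq:qcp} in which the barrier
parameter is also a Tikhonov parameter. It exists for all data, lies on a
sphere, and does not depend on a starting point. They proposed a warm-start
heuristic for it and left complexity open. We show that this path supports an
unconditional theory of warm starts. Our results are the following.

\begin{itemize}
\item \emph{Worst case.} From the last iterate at level $\eps$, any
perturbation of $(P,A,b,c)$ of size $\delta$ costs
$O(1+\sqrt\vt\log(1+\delta/\eps))$ steps (Theorem~\ref{thm:worst}). A similar
bound holds from an interior primal--dual pair produced by any solver
(Theorem~\ref{thm:any}).

\item \emph{Typical case.} For changes of $(b,c)$, the ratio $\delta/\eps$
becomes $\delta/\sqrt\eps$. This holds in expectation when the old parameter is
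random and the change is adversarial, and on average along every parametric
sweep (Theorem~\ref{thm:typical}).

\item \emph{Splitting methods.} In a regularized extragradient method, a
warm-started subproblem costs $O(1)$ steps on average, whatever the value of
$\nu$. This gives an additive complexity bound for monotone variational
inequalities (Theorem~\ref{thm:split}).

\item \emph{Limits.} By reductions that apply to all algorithms, the number of
digits saved in the worst case cannot be increased, and an exact old solution
may save none (Proposition~\ref{prop:reduction}). For short-step methods the
first two rates are optimal, including the factor $\sqrt\vt$
(Theorem~\ref{thm:lower}).
\end{itemize}

The upper bounds share one mechanism. A curve of central points with energy $E$
can be followed in $O(1+\sqrt E)$ steps. Monotonicity bounds $E$ by a global
quantity, such as an area swept in a plane or the decrease of a residual. We
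count steps in exact arithmetic. We do not analyze the Mehrotra scheme of
\cite{cso}.

\paragraph{Structure:} Section~\ref{sec:prelim} recalls the path.
Section~\ref{sec:motion} bounds its motion, and Section~\ref{sec:ipm} gives the
method that follows it. Sections~\ref{sec:warm} and~\ref{sec:lower} contain the
upper and lower bounds. Longer proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation:} Unmarked norms are Euclidean or spectral. Constants in
$O(\cdot)$ are absolute. The size of a change of data is measured by the norm
$\|\cD\|=\|A\|+\|(b,c)\|+2\sqrt\vt\,\|P\|$.

\subsection{Related work}

\paragraph{Warm Starts:} Y{\i}ld{\i}r{\i}m and Wright \cite{yw} restart linear
programs from stored iterates, with bounds that depend on a condition number;
see also \cite{gg}. Skajaa, Andersen and Ye \cite{say} mix the old solution with
the cold starting point and give conditions under which the bound improves.
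Chen, Goulart and Jones \cite{cgj} center the old solution by a smoothing
operator. Harish \cite{harish} analyzes online second-order cone programs within
a data-dependent Newton basin. We know of no earlier warm-start bound that
covers all QCPs and all perturbations.

\paragraph{Path Following:} The function $\Psi$ below is an augmented barrier in
the sense of Nesterov and Vial \cite{nv}. Lemma~\ref{lem:step} is the standard
estimate for self-concordant inclusions, for which $O(\sqrt\nu\log(1/\eps))$
cold-start bounds are known \cite{tsl}. The Riemannian view of short-step
methods is due to Nesterov and Todd \cite{nt}. The divergence $h$ is used in
\cite{permenter}, and square-root dependence on the initial gap appears in
\cite{dn}. That $O(1/\sqrt\eps)$ solutions approximate a parametric path is
shown in \cite{gmls}; Theorem~\ref{thm:typical} bounds the Newton steps as well.
Its probabilistic model follows smoothed analysis \cite{st}.

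\paragraph{Splitting Methods:} The extragradient method solves Lipschitz
monotone variational inequalities with $O(1/\eps)$ projections \cite{nem}, and
this many operator evaluations are necessary in high dimension \cite{ox}.
Computing each projection by an IPM multiplies the count by
$\sqrt\nu\log(\nu/\eps)$. Barriers have been combined with proximal
extragradient steps that use Jacobians \cite{mss}, with ADMM when the barrier
has a closed-form proximal map \cite{abip}, and with online learning \cite{gm}.
Our outer iteration and its residual inequality are adapted from anchored
extragradient methods \cite{yr,coz}. The new point is that the barrier term in
that inequality pays for the inner Newton steps.

\section{Preliminaries}\label{sec:prelim}

\subsection{The canonical central path}

Write $z=(x,y)$ and $u=(z,\tau)$. For a matrix $M$ with $M+M^\top\succeq0$ and a
vector $q$, we call
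\[
 Q(u)=\bigl(Mz+\tau q,\ -q^\top z-z^\top Mz/\tau\bigr),\qquad \tau>0,
\]
an \emph{embedding operator}. Problem \eqref{eq:qcp} corresponds to
$M=\left[\begin{smallmatrix}P&A^\top\\-A&0\end{smallmatrix}\right]$ and
$q=(c,b)$. Such an operator satisfies $u^\top Q(u)=0$ and has a maximal monotone
extension that agrees with it for $\tau>0$ \cite{od}. The class is closed under
convex combinations and under adding a skew-symmetric linear map.

Let $f^*$ be the conjugate barrier, constant in the equality multipliers, and put
\[
 \cC=\R^n\times\cK^*\times\R_{\ge0},\qquad \phi(u)=f^*(y)-\log\tau,\qquad
 \Psi(u)=\tfrac12\|u\|^2+\phi(u).
\]
Let $\cA$ be an embedding operator or an affine monotone map, and let $\mu>0$.
The \emph{center} of $(\cA,\mu)$ is the solution
$\bar u\in\operatorname{int}\cC$ of
\begin{equation}\label{eq:center}
 \cA(u)+\mu\nabla\Psi(u)=0 .
\end{equation}
We call $\mu$ the \emph{level}. The center exists and is unique by maximal and
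strong monotonicity \cite[Thm.~4.2]{cso}. It is a $C^1$ function of the data and
the level, by the implicit function theorem. For embedding operators, multiplying
\eqref{eq:center} by $\bar u$ gives the sphere identity $\|\bar u\|^2=\vt$. If
\eqref{eq:qcp} has a KKT point and $R=\|(x^\star,y^\star,1)\|$, then
\cite[Thm.~4.7]{cso}
\begin{equation}\label{eq:tau}
 \bar\tau\ge 1/(R\sqrt\vt).
\end{equation}

\subsection{Barrier functions}

Let $\|\cdot\|_u$ be the norm defined by $\nabla^2\Psi(u)$ and $\|\cdot\|_u^*$
its dual. Define the \emph{divergence}
\[
 h(u,u')=(u'-u)^\top\bigl(\nabla\Psi(u')-\nabla\Psi(u)\bigr)\ \ge\ \|u'-u\|^2 .
\]
We use the following standard facts \cite[Ch.~4]{nesterov}, in which
$\rho=\|u'-u\|_u$.
\begin{enumerate}[label=(B\arabic*)]
\item If $\rho<1$, then $u'$ is interior,
$(1-\rho)\|\cdot\|_u\le\|\cdot\|_{u'}\le\|\cdot\|_u/(1-\rho)$, and
\[
\|\nabla\Psi(u')-\nabla\Psi(u)-\nabla^2\Psi(u)(u'-u)\|_u^*\le\rho^2/(1-\rho).
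\]
\item For all interior points, $h=h(u,u')\ge\rho^2/(1+\rho)$, so
$\rho\le h+\sqrt h$. The same holds for $\phi$ with its Hessian seminorm.
Applied to the conjugate of $\Psi$, which is self-concordant \cite{nn}, it gives
$\|\nabla\Psi(u')-\nabla\Psi(u)\|_u^*\le h+\sqrt h$.
\item $(\xi^\top\nabla\phi(u))^2\le\vt\,\xi^\top\nabla^2\phi(u)\xi$ for all
$\xi$, and $\nabla\phi(u)^\top(w-u)\le\vt$ for all $w\in\cC$.
\end{enumerate}
These facts, and our statements about affine $\cA$, remain true when $\cC$ is any
closed convex set and $\phi$ is a $\vt$-self-concordant barrier for it.
Section~\ref{sec:split} uses this generality.

\subsection{Centered points}

Following \cite{cso}, we measure proximity by
$\eta(u)=\|\cA(u)/\mu+\nabla\Psi(u)\|_u^*$. Monotonicity and (B2) give
$\|\bar u-u\|_u\le\eta/(1-\eta)$ when $\eta<1$. We call $u$ \emph{centered} if
$\eta(u)\le1/20$.

An \emph{$\eps$-solution} of \eqref{eq:qcp} is a triple $(x,y,s)$ with
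$y\in\cK^*$ and $s\in\cK$ such that $\|Ax+s-b\|$, $\|Px+A^\top y+c\|$ and
$|x^\top Px+c^\top x+b^\top y|$ are at most $\eps$.

\begin{lemma}[Solution recovery]\label{lem:recover}
A point $u$ centered for a QCP at level $\mu$ yields $v=(0,s,\kappa)\in\cC^*$
with $\|Q(u)-v\|\le1.2\mu\sqrt\vt$ and $|\tau\kappa/\mu-1|\le1/20$. If a KKT
point exists, then $(x,y,s)/\tau$ is a $2\vt R^2\mu$-solution.
\end{lemma}
\begin{proof}
Write $Q(u)/\mu+\nabla\Psi(u)=\nabla^2\Psi(u)\zeta$, so $\|\zeta\|_u\le1/20$. The
vector $v=\mu(\nabla^2\phi(u)\zeta-\nabla\phi(u))$ lies in the dual Dikin
ellipsoid around $-\mu\nabla\phi(u)$, and hence in $\cC^*$. It satisfies
$Q(u)-v=\mu(\zeta-u)$. Since $\|u\|\le\sqrt\vt+1/19$ and
$|\zeta_\tau|\le\tau/20$, the first claims follow. After division by $\tau$, the
residuals are at most $1.2\mu\sqrt\vt/\tau$ and the gap is at most
$\max\{\kappa/\tau,1.05\mu\}$. Now use $\tau\ge0.95\bar\tau$ and \eqref{eq:tau}.
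\end{proof}

Both $\tau$ and $\kappa$ are within a factor two of their central values. The
lower bounds on $\kappa$ for strongly infeasible problems in
\cite[Thm.~4.7]{cso} therefore carry over as well.

\section{Motion of the central path}\label{sec:motion}

The \emph{energy} of a $C^1$ curve $u:[0,1]\to\operatorname{int}\cC$ is
$E=\int_0^1\|\dot u\|_u^2\,dt$. In this section $u(t)$ is always a curve of exact
centers.

\subsection{Speed}

\begin{proposition}[Hyperbolic speed limit]\label{prop:speed}
Along any $C^1$ curve $(\cD_t,\mu_t)$ of QCP data and levels,
\[
 \|\dot u\|_u\le\sqrt\vt\ \frac{\|\dot\cD\|+|\dot\mu|}{\mu}.
\]
For any fixed embedding operator, $\|\dot u\|_u\le\sqrt\vt\,|\dot\mu|/\mu$.
\end{proposition}
\begin{proof}
Differentiate \eqref{eq:center} and multiply by $\dot u$. Monotonicity and
$u^\top\dot u=0$ give
\[
 \mu\|\dot u\|_u^2\le-\dot u^\top\dot Q(u)-\dot\mu\,\dot u^\top\nabla\phi(u).
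\]
By (B3), the last term is at most $|\dot\mu|\sqrt\vt\|\dot u\|_u$. Moreover,
$\dot Q(u)=\dot Su+(\dot Px,0,-x^\top\dot Px/\tau)$ with
$\|\dot S\|\le\|\dot A\|+\|(\dot b,\dot c)\|$. Since $\|u\|^2=\vt$, and both
$\|\dot u\|$ and $|\dot\tau|/\tau$ are at most $\|\dot u\|_u$, the first term is
at most $\sqrt\vt\|\dot\cD\|\|\dot u\|_u$.
\end{proof}

The right-hand side is a hyperbolic metric on the half-space of data and levels.
It is therefore cheap to change the data after first raising the level.

\subsection{Energy bounds}

Changes of $(b,c)$ are skew-symmetric perturbations of rank two. For these the
speed limit cannot be attained for long.

\begin{theorem}[Area law]\label{thm:area}
Fix $\mu$, and let $Q_t=Q_0+t(a_1a_2^\top-a_2a_1^\top)$ be embedding operators
for $t$ in a compact interval $I$. Suppose that
$p(t)=(a_1^\top u(t),a_2^\top u(t))$ stays in a convex set $\Omega\subset\R^2$
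that contains the origin. Then
\[
 \int_I\|\dot u\|_u^2\,dt\le 2\operatorname{area}(\Omega)/\mu .
\]
In particular, if $q$ moves along a line at unit speed, the integral is at most
$\pi\vt/\mu$, however long $I$ is.
\end{theorem}
\begin{proof}
Subtract the equations for $t<t'$ and multiply by $u(t')-u(t)$. Monotonicity of
$Q_t$ gives
\begin{equation}\label{eq:pair}
 \mu\,h(u(t),u(t'))\le(t'-t)\det\bigl(p(t),p(t')\bigr).
\end{equation}
All these determinants are therefore nonnegative. Given a partition $(t_i)$ of
$I$, consider the triangles with vertices $0$, $p(t_i)$, $p(t_{i+1})$. If
triangle $i$ is nondegenerate, the nonzero functional $\det(p(t_{i+1}),\cdot)$
separates it from every later triangle. The triangles thus have disjoint
interiors, and they lie in $\Omega$. Hence
\[
 \sum_i\frac{h(u(t_i),u(t_{i+1}))}{t_{i+1}-t_i}
 \le\frac{2\operatorname{area}(\Omega)}{\mu}.
\]
The sum tends to the integral as the partition is refined. For a line with unit
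direction $e$, take $a_1=(e,0)$, $a_2=(0,1)$, and a half disc of radius
$\sqrt\vt$ as $\Omega$.
\end{proof}

The next result controls all directions at once. Let $q=\bar q+U\theta$, where
$\|U\|\le1$ and $\theta\in\R^d$ has a density $\varphi\in W^{1,1}(\R^d)$. Put
$\chi=\int\|\nabla\varphi\|$. A Gaussian with covariance $\sigma^2I$ has
$\chi\le\sqrt d/\sigma$.

\begin{theorem}[Maximal energy bound]\label{thm:maximal}
Let $E_\mu(\theta,\Delta)$ be the energy of the centers at level $\mu$ along
$\theta+t\Delta$, $t\in[0,1]$. For all $M$, $\bar q$ and $\delta>0$,
\[
 \Ex\sup_{\|\Delta\|\le\delta}E_\mu(\theta,\Delta)\le48\pi\,\vt\chi\delta^2/\mu .
\]
\end{theorem}

See Appendix~\ref{app:motion} for the proof. Our last bound depends only on the
endpoints of the curve.

\begin{lemma}[Energy is at most divergence]\label{lem:div}
Let $\cA$ be affine and monotone, let $u_0$ be any interior point, and put
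$r=\cA(u_0)+\mu\nabla\Psi(u_0)$. The centers of $(\cA-(1-t)r,\mu)$ run from $u_0$
to the center $\bar u$ of $(\cA,\mu)$, with energy at most $h(u_0,\bar u)$.
\end{lemma}
\begin{proof}
Let $B$ be the linear part of $\cA$ and $g(t)=\nabla\Psi(u(t))$. Write
$\Delta u$ and $\Delta g$ for the total increments. The vector
$B\dot u+\mu\dot g=-r$ is constant, so it equals $B\Delta u+\mu\Delta g$.
Monotonicity of $B$ gives $(\dot g-\Delta g)^\top(\dot u-\Delta u)\le0$.
Integrating yields $E\le\Delta g^\top\Delta u$.
\end{proof}

\section{Interior-point method}\label{sec:ipm}

\subsection{Computing a step}

A \emph{step} from $u$ towards $(\cA,\mu)$ solves the Josephy--Newton equation
\begin{equation}\label{eq:step}
 \cA(u^+)+\mu\bigl(\nabla\Psi(u)+\nabla^2\Psi(u)(u^+-u)\bigr)=0
\end{equation}
and evaluates $\eta(u^+)$. For affine $\cA$ this is one linear system. For an
embedding operator, the $z$-rows express $z^+$ as an affine function of $\tau^+$,
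and the last row becomes a scalar quadratic. For a QCP the cost is one
quasi-definite factorization, as in \cite[Prop.~5.1]{cso}. A rank-two
modification of $M$ adds two back-solves.

\begin{lemma}[Quadratic convergence]\label{lem:step}
If $\rho=\|\bar u-u\|_u<1/2$, then $u^+$ exists and is interior,
$\|u^+-u\|_u\le\rho/(1-\rho)$, and $\eta(u^+)\le\rho^2/(1-2\rho)^2$. In
particular, a step from a centered point divides $\eta$ by at least $14$.
\end{lemma}
\begin{proof}
With $\cA$ replaced by its maximal monotone extension, \eqref{eq:step} has a
unique solution. Subtract \eqref{eq:center} and multiply by $u^+-\bar u$.
Monotonicity and (B1) give $\|u^+-\bar u\|_u\le\rho^2/(1-\rho)$. Thus
$\lambda=\|u^+-u\|_u\le\rho/(1-\rho)<1$, and $u^+$ is interior. By
\eqref{eq:step} and (B1), $\eta(u^+)\le\lambda^2/(1-\lambda)^2$. For the last
claim, substitute $\rho\le\eta/(1-\eta)$ to get
$\eta(u^+)\le\eta^2/(1-3\eta)^2\le\eta/14$.
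\end{proof}

\subsection{Tracking by bisection}

Let $(\cA_t,\mu_t)$, $t\in[0,1]$, be a family whose centers form a $C^1$ curve.
Given a point centered for $t'$, the procedure \Track{} on $[t',t'']$ takes one
step towards the equation for $t''$. It accepts the result if that is interior
and centered. Otherwise it discards the result and calls itself on the two halves
of the interval in turn.

\begin{proposition}[Cost of tracking]\label{prop:track}
If the curve of centers has energy $E$, then \Track{} on $[0,1]$ takes at most
$1+128\sqrt E$ steps.
\end{proposition}
\begin{proof}
Call an interval $I=[t',t'']$ \emph{good} if
$|I|\int_I\|\dot{\bar u}\|_{\bar u}^2\le1/256$. The curve then has length at most
$1/16$ over $I$. By (B1), leaving the local ball of radius $1/14$ around
$\bar u(t')$ requires length at least $13/196>1/16$. Hence a point $u$ centered
for $t'$ satisfies
\[
\|\bar u(t'')-u\|_u\le\tfrac1{19}+\tfrac{19}{18}\cdot\tfrac1{14}<0.13,
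\]
and Lemma~\ref{lem:step} shows that the step is accepted.

We count the remaining dyadic intervals as in Birman and Solomyak \cite{bs}. At
depth $k$ there are at most $\min\{2^k,256E\,2^{-k}\}$ of them. These numbers sum
to at most $64\sqrt E$, and each rejection creates two calls.
\end{proof}

Changes of level are parametrized linearly in $\log\mu$. By
Proposition~\ref{prop:speed}, moving an embedding operator from level $\mu$ to
level $\mu'$ then takes at most
\begin{equation}\label{eq:vertical}
 1+128\sqrt\vt\,|\log(\mu'/\mu)|
\end{equation}
steps.

\section{Warm starts}\label{sec:warm}

\subsection{Perturbed data}

Let $Q_t$ be the embedding operator of $(1-t)\cD+t\cD'$, and let $u$ be centered
for $(Q_0,\eps)$. The procedure \textsc{Reoptimize} starts with $t=0$ and
$\mu=\eps$.
\begin{enumerate}[label=\arabic*.]
\item Run \Track{} from $(Q_t,\mu)$ towards $(Q_1,\mu)$ for at most
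$1+128\sqrt\vt$ steps. Replace $(t,u)$ by the last accepted pair, if any.
\item If $t<1$, track to $(Q_t,2\mu)$, double $\mu$, and return to 1.
\item Track from $(Q_1,\mu)$ to $(Q_1,\eps)$.
\end{enumerate}

Let $E_j$ be the energy of the whole segment $t\in[0,1]$ at level $2^j\eps$. Any
subsegment, rescaled to unit length, has energy at most $E_j$. If round $j$ is
reached and $E_j\le\vt$, it is therefore the last round, and it costs at most
$1+128\sqrt{E_j}$ steps. Every other round costs $O(\sqrt\vt)$ by
\eqref{eq:vertical}, including its share of the final descent. The total is
\begin{equation}\label{eq:master}
 O\Bigl(1+\sum\nolimits_{j\ge0}\min\bigl\{\sqrt\vt,\sqrt{E_j}\bigr\}\Bigr).
\end{equation}
We combine this with the elementary bound
$\sum_{j\ge0}\min\{1,2^{-j/2}a\}=O(\log(1+a))$ for $a\ge0$.

\begin{theorem}[Worst-case warm start]\label{thm:worst}
For any two QCPs over $\cK$ with $\|\cD'-\cD\|\le\delta$, \textsc{Reoptimize}
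returns a point centered for $\cD'$ at level $\eps$ in
\[
 O\bigl(1+\sqrt\vt\log(1+\delta/\eps)\bigr)\quad\text{steps.}
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:speed} gives $\sqrt{E_j}\le2^{-j}\sqrt\vt\,\delta/\eps$.
Apply \eqref{eq:master}.
\end{proof}

The minimizer of $\Psi$ is the center of the zero data at every level. A cold
start is thus a special case, with $\delta$ equal to the norm of the data.

\begin{theorem}[Typical warm start]\label{thm:typical}
Fix arbitrary $P\succeq0$, $A$ and $\cK$.
\begin{enumerate}
\item Let $q=\bar q+U\theta$ be as in Theorem~\ref{thm:maximal}. Let the new
parameter $\theta'$ depend arbitrarily on $\theta$, subject to
$\|\theta'-\theta\|\le\delta$. The expected number of steps of
\textsc{Reoptimize} is
\[
 O\Bigl(1+\sqrt\vt\log\bigl(1+\delta\sqrt{\chi/\eps}\bigr)\Bigr).
\]
\item Let $q_0,\dots,q_T$ lie in order on a segment of length $L$. The total
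number of steps of the $T$ successive calls is
\[
 O\Bigl(T+T\sqrt\vt\log\bigl(1+T^{-1}\sqrt{L/\eps}\bigr)\Bigr)
 \ \le\ O\bigl(T+\sqrt{\vt L/\eps}\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For \textit{(i)}, apply Jensen's inequality and Theorem~\ref{thm:maximal} to each
term of \eqref{eq:master}. For \textit{(ii)}, Theorem~\ref{thm:area} and
Cauchy--Schwarz show that the sum of $\sqrt{E_j}$ over the $T$ calls is at most
$\sqrt{\pi\vt L/(2^j\eps)}$. Level $j$ therefore contributes at most the smaller
of this number and $T\sqrt\vt$.
\end{proof}

Part \textit{(i)} uses only the marginal law of the current parameter. It thus
applies to closed-loop MPC, where the next state depends on the current solution.
Neither part assumes feasibility or bounded multipliers, and the algorithm does
not need to know $\chi$.

\subsection{Arbitrary starting points}

We next drop the assumptions that the old data are known and that the starting
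point is centered.

\begin{theorem}[Warm start from any interior pair]\label{thm:any}
Let $u_0\in\operatorname{int}\cC$ be scaled so that $\|u_0\|^2=\vt$, and let
$v_0$ satisfy
\[
 \|Q(u_0)-v_0\|\le\delta\sqrt\vt,\qquad v_0+\mu_0\nabla\phi(u_0)\in\cC^*,
\]
where $0<\mu_0\le\delta$. For $\eps\le\delta$, a point centered for $(Q,\eps)$
can be computed in
\[
 O\Bigl(\sqrt\vt\,\bigl(1+\log(\delta/\mu_0)+\log(\delta/\eps)\bigr)\Bigr)
 \quad\text{steps.}
\]
\end{theorem}

See Appendix~\ref{app:warm} for the proof. For the nonnegative orthant, the
second condition says that $\tau\kappa$ and every product $y_is_i$ are at least
$\mu_0$. The theorem also shows how to move an exact solution off the boundary,
which \cite{cso} does by trying three fixed floors.

\begin{corollary}[Warm start from an exact solution]\label{cor:exact}
Let the proper factor of $\cK$ be an orthant. Suppose $P$, $A$ and $(b,c)$ have
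norm $O(1)$, and each changes by at most $\delta\le1$. Let $(x,y,s)$ be a KKT
point of the old problem with norm $O(1)$. Suppose $y_i+s_i\ge\gamma/\sqrt\vt$ on
the inequality rows, where $0\le\gamma\le1$. Then level $\eps\le\delta$ of the
new problem is reached in
\[
 O\Bigl(\sqrt\vt\log\frac{4\delta}{(\gamma+\delta)\eps}\Bigr)\quad\text{steps.}
\]
\end{corollary}
\begin{proof}
Set $\tau=1$ and $\kappa=\delta/\sqrt\vt$, and add $\delta/\sqrt\vt$ to each
inequality slack and multiplier. The new residual is $O(\delta)$, and every
complementary product is at least $\delta(\gamma+\delta)/(2\vt)$. After scaling
to the sphere, Theorem~\ref{thm:any} applies with residual parameter $O(\delta)$
and $\mu_0=\Omega(\delta(\gamma+\delta))$.
\end{proof}

\subsection{Warm starts inside a splitting method}\label{sec:split}

So far a warm start has saved digits, and each remaining digit has cost
$\sqrt\vt$ steps. When the sequence of problems is generated by a splitting
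method, the factor $\sqrt\vt$ can be saved too.

\begin{theorem}[Additive complexity]\label{thm:split}
Let $\cC\subset\R^N$ be a closed convex subset of the ball $\|u\|\le D$. Let
$\phi$ be a $\vt$-self-concordant barrier for $\cC$, whose Newton decrement at
the origin is at most $1/20$. Let $F$ be monotone and $\ell$-Lipschitz on $\R^N$,
and let $G$ be affine and monotone. A point $u\in\cC$ with
\[
 \max_{w\in\cC}\ \bigl(F(u)+G(u)\bigr)^\top(u-w)\le\eps
\]
can be computed with
\[
 O\Bigl(1+\frac{\ell D^2}{\eps}
 +\sqrt\vt\log\Bigl(1+\frac{\ell D^2+\sqrt\vt D\|F(0)+G(0)\|}{\eps}\Bigr)\Bigr)
\]
evaluations of $F$ and steps of the form \eqref{eq:step}. No derivative of $F$ is
used.
\end{theorem}

The theorem covers smooth convex--concave saddle problems over polytopes,
spectrahedra, and other bounded conic feasible sets. It also covers
decomposition. If $\cC$ and $G$ separate into blocks and $F$ holds the coupling,
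then every linear system is block diagonal.

To describe the method, rescale variables and operator values by $\sqrt\vt/D$.
This preserves $\ell$, makes the radius $\sqrt\vt$ as on the canonical path, and
multiplies gaps by $\vt/D^2$. Start from $u_0=0$, $r_0=F(0)+G(0)$ and
$\mu_0=\max\{\ell,2\|r_0\|\}$. Define
\[
 \ell_k=\max\{\ell,\mu_k\},\quad \beta_k=\frac{\mu_k}{\ell_k},\quad
 a_k=\frac{\min\{\beta_k,\vt^{-1/2}\}}{100},\quad
 \mu_{k+1}=\frac{\mu_k}{1+a_k}.
\]
While $\mu_k>\eps/(9D^2)$, perform the following iteration.
\begin{enumerate}[label=\arabic*.]
\item Put $\tilde u_k=u_k-r_k/(2\ell_{k+1})$ and
$\cA_k(u)=G(u)+F(\tilde u_k)+2\ell_{k+1}(u-u_k)$.
\item Starting at $u_k$, run \Track{} on the homotopy of Lemma~\ref{lem:div} for
$(\cA_k,\mu_{k+1})$. Take two further steps, and call the result $u_{k+1}$.
\item Put $r_{k+1}=F(u_{k+1})-F(\tilde u_k)-2\ell_{k+1}(u_{k+1}-u_k)$.
\end{enumerate}
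Appendix~\ref{app:warm} shows that the divergences $h(u_k,u_{k+1})$ have bounded
average. By Lemma~\ref{lem:div}, so do the costs of the subproblems.

\section{Lower bounds}\label{sec:lower}

\subsection{All algorithms}

Let $\textsc{Feas}(\eps)$ be the following cold-start problem, which includes the
optimality conditions of linear programs. The input is a system $Kx\le k$ with
$m$ rows and $\|K\|,\|k\|\le1$ that has a solution in the unit ball. The task is
to find $x$ with $\|(Kx-k)_+\|\le\eps$.

\begin{proposition}[Reductions from a cold start]\label{prop:reduction}
Let $0<2\eps\le\delta\le1$ and $0\le\gamma\le1$. Consider the task of finding an
$\eps$-solution of a perturbed linear program whose data and solution have norm
$O(1)$.
\begin{enumerate}
\item If $A$ and $b$ each change by at most $\delta$, the task is at least as
hard as $\textsc{Feas}(\eps/\delta)$, whatever is known about the old problem.
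\item Suppose that only one entry of $b$ changes by $\delta$, and that we are
given the data and an exact old solution with margin $\gamma$, as in
Corollary~\ref{cor:exact}. The task is at least as hard as
$\textsc{Feas}(2(\gamma+\delta)\eps/\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For \textit{(i)}, perturb the zero data to $(A,b)=(\delta K,\delta k)$. For
\textit{(ii)}, take a zero objective and the constraints
\[
 \delta t=b_0,\qquad Kx-tk\le\gamma(1-t)\mathbf 1/\sqrt{m+1}.
\]
For $b_0=0$, the origin with zero multipliers is a KKT point with margin
$\gamma$. For $b_0=\delta$, the problem has a KKT point of norm $O(1)$. Any
$\eps$-solution satisfies $|t-1|\le\eps/\delta\le1/2$ and
$\|(Kx-tk)_+\|\le\eps+\gamma\eps/\delta$. Return $x/t$.
\end{proof}

These digit counts are those of Theorem~\ref{thm:worst} and
Corollary~\ref{cor:exact}. For $\gamma\le\delta$, the exact solution saves
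nothing, whereas the last interior iterate saves $\log(1/\delta)$.

\subsection{Short-step methods}

A \emph{short-step method} starts from a point $y\in\operatorname{int}\cK^*$ that
may depend on the old problem, $\delta$ and $\eps$. It then sees the new data and
moves in arbitrary directions, by at most $1/2$ per step in the norm of
$\nabla^2f^*(y)$. Positive rescaling is free. It must end at the $y$-component of
an $\eps$-solution. \textsc{Reoptimize} is such a method if \Track{} also rejects
steps longer than $1/2$, and this does not affect Proposition~\ref{prop:track}.

For $\theta\in\R^2$, consider the second-order cone program with $\nu=2k$,
\begin{equation}\label{eq:discs}
 \min\ k^{-1/2}\sum\nolimits_{j=1}^k\theta^\top x_j
 \quad\text{s.t.}\quad \|x_j\|\le k^{-1/2},\quad j=1,\dots,k .
\end{equation}
Its data satisfy $\|A\|=\|b\|=1$ and $\|c\|=\|\theta\|$.

\begin{theorem}[Short-step lower bound]\label{thm:lower}
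Suppose $\varrho=(\|\theta\|^2+\delta^2)^{1/2}\le1$ and
$\delta^2\ge40\varrho\eps$. For every short-step method there is a $\theta'$ with
$\|\theta'-\theta\|=\delta$ on which it needs at least
\[
 \frac{\sqrt\nu}{3}\log\frac{\delta^2}{20\varrho\eps}\quad\text{steps.}
\]
\end{theorem}

See Appendix~\ref{app:lower} for the proof. Taking $\theta=0$ gives the rate
$\sqrt\nu\log(\delta/\eps)$ of Theorem~\ref{thm:worst}. Now take
$\theta\sim N(0,\sigma^2I)$ with $\delta\le\sigma\le1/2$. Then $\varrho\le2\sigma$
with probability at least $1/3$, which gives the rate
$\sqrt\nu\log(\delta^2/(\sigma\eps))$ of Theorem~\ref{thm:typical}. In all
comparisons in this section, passing from levels to $\eps$-solutions by
Lemma~\ref{lem:recover} costs a factor $O(\vt)$ inside the logarithm.

\section{Conclusion}

On a strongly monotone central path, the cost of a warm start can be bounded
without reference to the conditioning of the problem. A perturbation of size
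$\delta$ preserves $\log(1/\delta)$ digits of work in the worst case, and
typically twice as many when only $(b,c)$ changes. These digits are stored in the
last interior iterate and can be lost by passing to an exact solution. Within a
splitting method, warm starts reduce the average subproblem to a constant number
of Newton steps.

Three questions remain. Our lower bound on the factor $\sqrt\nu$ covers only
short-step methods. We do not know whether Theorem~\ref{thm:split} has an
accelerated form, with $1/\sqrt\eps$ in place of $1/\eps$, when $F$ is a gradient.
Finally, our constants are conservative, and the procedures have not been tested
numerically.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:motion}}\label{app:motion}

\begin{lemma}[Bounded monotone maps]\label{lem:bounded}
Let $\lambda:\R^d\to\R^d$ be monotone with $\|\lambda\|\le\Lambda$, and put
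$W(a,a')=(\lambda(a)-\lambda(a'))^\top(a-a')$. There is a measurable function $B$
such that $W(\theta+\Delta,\theta)\le3B(\theta)$ whenever $\|\Delta\|\le\delta$,
and $\int B\varphi\le2\pi\delta^2\Lambda\chi$.
\end{lemma}
\begin{proof}
Monotone maps are continuous almost everywhere, so $\lambda$ is Lebesgue
measurable. Let $g$ be standard Gaussian, $\varsigma=\sqrt{2\pi}\,\delta$ and
$Y=\theta+\varsigma g$. Primes on random vectors denote independent copies.
Define
\[
 B(\theta)=\Ex\,\lambda(Y)^\top(Y-\theta)=\Ex\,W(Y,\theta)=\tfrac12\Ex\,W(Y,Y').
\]
Gaussian integration by parts gives
\[
 \int B\varphi=-\varsigma^2\int\lambda(a)^\top\,\Ex\,\nabla\varphi(a-\varsigma g)\,da
 \le\varsigma^2\Lambda\chi .
\]

The function $t\mapsto W(\theta+t\Delta,\theta)$ is nondecreasing for $t\ge0$, so
we may assume $\|\Delta\|=\delta$. Let $Z$ be $Y$ conditioned on
$\Delta^\top g\ge0$. Its mean is $\theta+2\Delta$, and its density is at most
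twice that of $Y$. Since $W\ge0$, we have $\Ex\,W(Z,\theta)\le2B(\theta)$ and
$C=\frac12\Ex\,W(Z,Z')\le4B(\theta)$. With $\bar\lambda=\Ex\,\lambda(Z)$, every
point $a$ satisfies
\[
 0\le\Ex\,W(Z,a)=C+(\bar\lambda-\lambda(a))^\top(\theta+2\Delta-a).
\]
The choice $a=\theta+\Delta$ gives
$(\lambda(\theta+\Delta)-\bar\lambda)^\top\Delta\le C$. The choice $a=\theta$
gives $(\bar\lambda-\lambda(\theta))^\top\Delta\le B(\theta)-C/2$. Adding the two
yields $W(\theta+\Delta,\theta)\le B(\theta)+C/2\le3B(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
Let $(z,\tau)$ be the center for the parameter $\theta$, and put
$\lambda(\theta)=-U^\top z/\tau$. With $a_1=(U\Delta,0)$ and $a_2=(0,1)$,
inequality \eqref{eq:pair} reads
\[
 \mu\,h(u(t),u(t'))\le(t'-t)\,\tau(t)\tau(t')\,
 \Delta^\top\bigl(\lambda(\theta+t'\Delta)-\lambda(\theta+t\Delta)\bigr).
\]
Thus $\lambda$ is monotone, and $\mu\|\dot u\|_u^2\le\tau^2\Delta^\top\dot\lambda$.
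The sphere identity gives
\[
 \tau^2\le\frac{\vt}{1+\|\lambda\|^2}
 \le\vt\sum_{i\ge0}4^{1-i}\,\mathbf 1\{\|\lambda\|<2^i\}.
\]

The Debrunner--Flor theorem \cite{df} states that a monotone graph with values in
a compact convex set can be extended to any further argument, with a value in the
same set. By Zorn's lemma there is therefore a monotone map $\lambda_i$ on $\R^d$
with $\|\lambda_i\|\le2^i$ that agrees with $\lambda$ wherever $\|\lambda\|<2^i$.
Let $W_i$ and $B_i$ be given by Lemma~\ref{lem:bounded} for $\lambda_i$.

The function $t\mapsto\Delta^\top\lambda_i(\theta+t\Delta)$ is nondecreasing. Its
derivative equals $\Delta^\top\dot\lambda$ on the open set where
$\|\lambda\|<2^i$. The integral of $\Delta^\top\dot\lambda$ over this set is
hence at most the total increment $W_i(\theta+\Delta,\theta)\le3B_i(\theta)$.
Consequently,
\[
 \Ex\sup_{\|\Delta\|\le\delta}E_\mu(\theta,\Delta)
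 \le\frac{\vt}{\mu}\sum_{i\ge0}4^{1-i}\cdot6\pi\delta^2\,2^i\chi
 =\frac{48\pi\vt\chi\delta^2}{\mu}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We make $u_0$ the exact center of a rank-two perturbation of $Q$, and then apply
the area law. Let $r=Q(u_0)+\mu_0\nabla\Psi(u_0)$. Since $\|u_0\|^2=\vt$, we have
$r^\top u_0=0$. Put
\[
 S=(ru_0^\top-u_0r^\top)/\vt,\qquad Q_t=Q-(1-t)S .
\]
Then $Su_0=r$, so $u_0$ is the center of $(Q_0,\mu_0)$.

Let $u$ be the center of $(Q_t,\mu)$, where $\mu\ge\mu_0$. The decomposition
$r=(Q(u_0)-v_0)+\mu_0u_0+(v_0+\mu_0\nabla\phi(u_0))$ gives
$r^\top u\ge-2\delta\vt$. For an upper bound, note that
$Q_0(u)=-tSu-\mu\nabla\Psi(u)$ and $u_0^\top Su=-r^\top u$. Monotonicity of $Q_0$
between $u$ and $u_0$ then gives
\[
 t\,r^\top u\le\mu\nabla\Psi(u)^\top(u_0-u)+\mu_0\nabla\Psi(u_0)^\top(u-u_0).
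\]
By (B3) and $\|u\|=\|u_0\|$, the right-hand side is at most $2\mu\vt$. If
$\mu=\mu_0$, it equals $-\mu_0h(u,u_0)\le0$.

Enlarge $\delta$ by a factor less than two so that $\delta=2^J\mu_0$ for an
integer $J$. Put $t_{-1}=0$, and $t_j=2^{j-J}$, $\mu_j=\delta t_j$ for
$0\le j\le J$. For $j=0,\dots,J$, track from $t_{j-1}$ to $t_j$ at level $\mu_j$,
doubling the level between consecutive legs. On each leg the bounds above give
\[
 (r^\top u/\vt,\ u_0^\top u)\in[-2\delta,4\delta]\times[-\vt,\vt].
\]
By Theorem~\ref{thm:area}, the leg rescaled to unit length has energy at most
$t_j\cdot24\delta\vt/\mu_j=24\vt$. Each leg and each doubling thus costs
$O(\sqrt\vt)$ steps. We arrive at $(Q,\delta)$ and descend to level $\eps$ at the
cost \eqref{eq:vertical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
We work in the rescaled variables and assume $r_0\ne0$, since otherwise the
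origin is a solution. Write $g_k=\nabla\Psi(u_k)$, $\Delta u=u_{k+1}-u_k$ and
$h_k=h(u_k,u_{k+1})$. Since $\|u_k\|\le\sqrt\vt$, (B3) gives
$\|g_k\|_{u_k}^*\le2\sqrt\vt$. Define $e_k$ by
\begin{equation}\label{eq:rk}
 r_k=F(u_k)+G(u_k)+\mu_k(g_k-e_k),
\end{equation}
and put $\eta_k=\|e_k\|_{u_k}^*$. Then $e_0=\nabla\phi(0)$ and
$e_{k+1}=\cA_k(u_{k+1})/\mu_{k+1}+g_{k+1}$. Hence $\eta_{k+1}$ is the proximity of
$u_{k+1}$ in subproblem $k$, and $\eta_k\le1/20$ for all $k$.

\emph{Cost and accuracy of a subproblem.} Let $\bar u$ be the center of
$(\cA_k,\mu_{k+1})$ and $\bar h=h(u_k,\bar u)$. By Lemma~\ref{lem:div} and
Proposition~\ref{prop:track}, iteration $k$ takes at most $3+128\sqrt{\bar h}$
steps. The output of \Track{} has $\eta\le\sqrt{\bar h}$. This is clear if
$\bar h>1/256$. Otherwise \Track{} makes a single step, from distance at most
$\frac{17}{16}\sqrt{\bar h}$ by (B2), and Lemma~\ref{lem:step} gives
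$\eta\le2\bar h$. After the two further steps,
$\eta_{k+1}\le\sqrt{\bar h}/196$.

At $u_{k+1}$, both $\bar u-u_{k+1}$ and $\nabla\Psi(\bar u)-g_{k+1}$ have local
norm at most $2\eta_{k+1}$, by (B1). Expanding $\bar h$ around $u_{k+1}$ and using
(B2), we obtain
\[
 \bar h\le h_k+4\eta_{k+1}\bigl(h_k+\sqrt{h_k}\bigr)+4\eta_{k+1}^2
 \le4h_k+6\eta_{k+1}^2 .
\]
It follows that
\begin{equation}\label{eq:inner}
 \bar h\le5h_k,\qquad 112\,\eta_{k+1}^2\le h_k/2 .
\end{equation}

\emph{Dissipation.} Let $\tilde r=-2\ell_{k+1}\Delta u$. Then
$r_{k+1}-\tilde r=F(u_{k+1})-F(\tilde u_k)$ and
$u_{k+1}-\tilde u_k=(r_k-\tilde r)/(2\ell_{k+1})$. The Lipschitz condition gives
$\|r_{k+1}-\tilde r\|\le\frac12\|r_k-\tilde r\|$, and hence
\begin{equation}\label{eq:eg}
 \|r_{k+1}\|^2\le\|r_k\|^2-\tfrac34\|r_k-\tilde r\|^2
 -4\ell_{k+1}(r_{k+1}-r_k)^\top\Delta u .
\end{equation}
Put $\xi=2a_k\sqrt\vt+\eta_{k+1}+2\eta_k\le1/4$. By \eqref{eq:rk}, monotonicity of
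$F+G$, and (B2),
\begin{align*}
 (r_{k+1}-r_k)^\top\Delta u/\mu_{k+1}
 &\ge h_k-\bigl(a_kg_k+e_{k+1}-(1+a_k)e_k\bigr)^\top\Delta u\\
 &\ge h_k-\xi\bigl(h_k+\sqrt{h_k}\bigr)\ \ge\ h_k/2-\xi^2 .
\end{align*}
Since $h_k\ge\|\Delta u\|^2$ and $\beta_{k+1}\le1$, we also have
\[
 \tfrac34\|r_k-\tilde r\|^2+\ell_{k+1}\mu_{k+1}h_k
 \ge\tfrac{\beta_{k+1}}4\bigl(\|r_k-\tilde r\|^2+\|\tilde r\|^2\bigr)
 \ge\tfrac{\beta_{k+1}}8\|r_k\|^2 .
\]
Substituting both estimates into \eqref{eq:eg} yields
\[
 \|r_{k+1}\|^2\le(1-\beta_{k+1}/8)\|r_k\|^2-\ell_{k+1}\mu_{k+1}(h_k-4\xi^2),
\]
where $4\xi^2\le48\vt a_k^2+12\eta_{k+1}^2+48\eta_k^2$.

Define $V_k=\|r_k\|^2/(\ell_k\mu_k)+100\eta_k^2$. Each of $\ell_k$, $\mu_k$ and
$\beta_k$ decreases by a factor of at most $1+a_k$ per iteration. Since
$a_k\le\beta_k/100$, we have $(1+a_k)^2(1-\beta_{k+1}/8)\le1-\beta_k/16$.
Dividing by $\ell_{k+1}\mu_{k+1}$ and using \eqref{eq:inner} gives
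\begin{equation}\label{eq:lyap}
 V_{k+1}\le(1-\beta_k/16)V_k-h_k/2+48\vt a_k^2 .
\end{equation}

\emph{Counting steps.} The choice of $\mu_0$ gives $V_0\le1/2$ and $\beta_0=1$.
Let $K$ be the number of iterations. Summing \eqref{eq:lyap} and using
$\vt a_k^2\le10^{-4}$ gives $\sum_{k<K}h_k\le1+K/100$. By \eqref{eq:inner} and
Cauchy--Schwarz, the total number of steps is $O(1+K)$. While
$\mu_k\ge\ell/\sqrt\vt$, the level is divided by $1+1/(100\sqrt\vt)$ in each
iteration. Afterwards $1/\mu_k$ increases by $1/(100\ell)$ in each iteration.
Therefore
\[
 K=O\bigl(1+\ell D^2/\eps+\sqrt\vt\log(1+\mu_0D^2/\eps)\bigr),
\]
which is the stated bound in the original variables.

\emph{Accuracy.} We claim that $V_k\le\vt\beta_k$ for all $k$. This holds for
$k=0$. If it holds for $k$, then \eqref{eq:lyap} and $a_k\le\beta_k/100$ give
$V_{k+1}\le\vt\beta_k(1-a_k)\le\vt\beta_{k+1}$. In particular,
$\|r_k\|\le\mu_k\sqrt\vt$.

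Drop the index at the last iterate, and write $e=\zeta+\nabla^2\phi(u)\zeta$ with
$\|\zeta\|_u\le1/20$. For $w\in\cC$, \eqref{eq:rk} gives
\[
 (F(u)+G(u))^\top(u-w)=(r+\mu\zeta-\mu u)^\top(u-w)
 +\mu\bigl(\nabla\phi(u)-\nabla^2\phi(u)\zeta\bigr)^\top(w-u).
\]
The first term is at most $4.1\mu\vt$. For the second, let $w'=(u+w)/2$, and let
$\rho$ be the length of $w'-u$ in the seminorm of $\nabla^2\phi(u)$. By (B2) and
(B3),
\[
 \rho-1+\nabla\phi(u)^\top(w'-u)\le\nabla\phi(w')^\top(w'-u)
 =\nabla\phi(w')^\top(w-w')\le\vt .
\]
The second term is thus at most $2\mu(\vt+1)\le4\mu\vt$. The gap is at most
$9\mu\vt$ in the rescaled variables, and at most $9\mu D^2\le\eps$ in the original
ones.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a unit vector $e\perp\theta$ and put $\theta_\pm=\theta\pm\delta e$, so
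that $\|\theta_\pm\|=\varrho$. For $Y=(Y_0,\bar Y)\in\R\times\R^2$, define
$l_\pm(Y)=Y_0-\theta_\pm^\top\bar Y/\varrho$. These functionals are nonnegative on
the second-order cone and positive in its interior. Write $Y_j=\sqrt k\,y_j$ for
the dual blocks, and $\langle\cdot\rangle$ for the average over $j$.

Take an $\eps$-solution of \eqref{eq:discs} for $\theta_+$. The dual residual
gives $\langle\|\bar Y_j-\theta_+\|\rangle\le\eps$. The primal residual gives
$k^{-1/2}\sum_j\|x_j\|\le1+\sqrt2\eps$, so $c^\top x\ge-\varrho-\sqrt2\eps$. The
gap condition then gives $\langle Y_{j0}\rangle=b^\top y\le\varrho+3\eps$. Hence
\[
 \bigl\langle\,l_+(Y_j)+\|\bar Y_j-\theta_+\|\,\bigr\rangle\le5\eps .
\]
On at least $3k/4$ blocks, both terms are at most $20\eps$. On those blocks,
\[
 l_-(Y_j)\ge(\theta_+-\theta_-)^\top\bar Y_j/\varrho
 \ge2\delta^2/\varrho-40\eps\ge\delta^2/\varrho .
\]
Put $\omega_j(y)=\log(l_-(y_j)/l_+(y_j))$ and
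$\Lambda=\log(\delta^2/(20\varrho\eps))$. We have shown that $\omega_j\ge\Lambda$
on at least $3k/4$ blocks. By symmetry, an $\eps$-solution for $\theta_-$ has
$\omega_j\le-\Lambda$ on at least $3k/4$ blocks. The two vectors $\omega$ are
therefore at distance at least $\sqrt{2k}\,\Lambda$. One of them is at distance at
least $\sqrt{k/2}\,\Lambda=\sqrt\nu\,\Lambda/2$ from the value at the common
starting point.

Rescaling $y$ does not change $\omega$. Consider a step whose blocks have local
lengths $\rho_j$, with $\sum_j\rho_j^2\le1/4$. The Dikin ellipsoid lies in the
cone, so the step multiplies $l_\pm(y_j)$ by a factor in $[1-\rho_j,1+\rho_j]$.
It thus changes $\omega_j$ by at most $3\rho_j$, and $\omega$ by at most $3/2$ in
norm. At least $\sqrt\nu\,\Lambda/3$ steps are needed.
\end{proof}

\end{document}
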